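# Persuasion Gains and Losses When the Links Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender persuades receivers who observe their own messages and those of their neighbors in a network. She knows each receiver's type and how intensely the types are linked, but not the links. We consider large populations with finitely many types, positive within-type intensities, and degrees that tend to infinity while staying small relative to the population. The sender's limit value then depends on the matrix of link intensities but not on overall density. Our main result is a necessary and sufficient condition, checkable by linear programming, for one matrix to be at least as good for her as another. The comparison covers all finite-state, finite-action problems with a critical-mass payoff or a payoff continuous in the action shares, where preferences may depend on types. It implies that uniformly random links never hurt the sender, whereas independent links formed in proportion to the expected number of common neighbors never help her. For identical voters, we characterize the matrices under which she attains the value of private persuasion. These are exactly the matrices with no beneficial extension.

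**Keywords:** Bayesian Persuasion; Random Networks; Critical Mass; Comparison of Information Structures

**JEL Classification:** C72, D72, D82, D85

## 1 Introduction

A campaign can usually estimate how many contacts a voter has and which communities they belong to. It seldom knows who those contacts are. A firm that advertises on a platform is in the same position. Both must expect a message sent to one person to reach that person's friends, and both must plan without a map of the friendships.

**Information spillovers.** Kerman, Tenev, and Zabarnyi (2025), henceforth KTZ, ask whether more communication among receivers must weaken a sender. In their model of Bayesian persuasion (Kamenica and Gentzkow, 2011), each receiver sees his neighbors' messages, and the sender needs a critical mass of receivers to act. For several families of networks, they construct additional links that strictly raise her value. Their sender knows every link, and the new links are placed with care.

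**Our focus.** We keep the spillovers and remove the knowledge of links. Receivers have finitely many observable types, and a matrix $B$ with positive diagonal records how intensely each pair of types is linked. We take a large-population limit in which degrees tend to infinity but are a vanishing fraction of the population. All our results concern this limit. Our question is: **Which increases in communication help a sender who cannot see the links, and which hurt her?**

**Our contribution in brief.** The sender's value converges to a number $V(B)$ that does not depend on overall density. It is her optimal payoff on a stochastic block network, and she can guarantee it on all networks with the same degrees by type (Proposition 1).

We associate with $B$ an explicit polyhedral cone $C(B)$. Theorem 1 shows that $V(B')\ge V(B)$ in all continuous and critical-mass problems, with type-dependent preferences allowed, if and only if every column of $B$ lies in $C(B')$. Three consequences follow.

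- Adding uniformly random links never hurts the sender (Corollary 1). With identical voters in a sufficiently hierarchical society, such links move her value monotonically across almost the whole range between public and private persuasion (Proposition 2).
- Adding independent links in proportion to the expected number of common neighbors never helps her (Corollary 2).
- Suppose types differ only in sociability and their ranking is preserved. A change is then weakly beneficial to her in all problems exactly when less sociable types gain proportionally at least as much as more sociable ones (Corollary 3).

For the voting problem of KTZ, Theorem 2 characterizes the matrices under which the sender attains the private value. Every other matrix has a strictly beneficial extension that adds links only within types (Corollary 4).

**Applications.** Introducing users to random strangers is a natural remedy for echo chambers. In our model it gives no protection against a strategic sender. The sender is constrained when some groups are better connected than others to every part of society, and random introductions erode this advantage.

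### 1.1 An Illustrative Example

A proposal is good with probability $1/4$. A voter supports it if his posterior is at least $1/2$, and it passes with the support of half of the voters. Public persuasion passes it with probability $1/2$, and private persuasion with probability $3/4$. There are two equally large groups. Consider three matrices, each obtained from the previous one by adding links:
$$
B_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B_2=\begin{pmatrix}1&3\\3&9\end{pmatrix},\qquad B_3=\begin{pmatrix}9&3\\3&9\end{pmatrix}.
$$

Under $B_1$, ignorance of the links costs nothing. If the proposal is bad, the sender admits it publicly with probability $1/3$. Otherwise she plants the bad news with a few random voters, so that about half of the population hears it. A voter who hears nothing has posterior about $1/2$, and the value is $3/4$.

Under $B_2$, the second group is three times as sociable as the first. If a share $q$ of the first group misses the planted news, a share $q^3$ of the second group does. The scheme cannot be tuned to both groups. Theorem 2 shows that no other scheme repairs this: $V(B_2)<3/4$.

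Under $B_3$, each group has the best access to its own members. The sender can address the groups separately, and $V(B_3)=3/4$. Alternatively, adding uniformly random links to $B_2$ raises the value monotonically toward $3/4$.

### 1.2 Related Literature

The spillover model comes from Kerman and Tenev (2021) and KTZ. Kerman, Tenev, and Tsodikovich (2025) give lower bounds on the value of a known network and conditions for attaining the optimum. The private benchmark follows from Arieli and Babichenko (2019) and Kerman, Herings, and Karos (2024).

The closest results are those of Galperti and Perego (2025) and Babichenko et al. (2021). They compare *known* communication structures through the pairs of receivers in which one observes everything that the other does. We borrow their use of secret sharing and their comparison across all payoffs. Zabarnyi (2026) develops algorithms for known forest hierarchies. With unknown links, the dominating pairs no longer determine the comparison: the ratios of the link intensities also matter.

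Liporace (2021) studies a sender who knows the degree distribution and targets groups with different priors, and finds that density can help her. Haghtalab, Qiao, and Yang (2025) bound the worst-case multiplicative loss from adversarial or random leakage. Egorov and Sonin (2020) find non-monotonic effects of density when direct access to the sender is costly. We give an exact comparison of random networks under unrestricted experiments.

When types differ only in sociability, our cone consists of star-shaped hazard functions, familiar from the reliability theory of Birnbaum, Esary, and Marshall (1966). The necessity part of Theorem 1 can be viewed as a multi-type counterpart, for rare events, of their result. Its proof uses a form of Han's (1978) inequality.

**Paper structure.** Section 2 presents the model, and Section 3 identifies the limit value. Section 4 compares networks, and Section 5 concludes. The appendices contain the proofs.

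## 2 Setup

**Communication.** There are $n$ receivers, partitioned by *type* into $N^1,\dots,N^m$. As $n\to\infty$, $m$ is fixed and $|N^t|/n\to\mu_t>0$. The state $\omega$ is drawn from a finite set according to a common full-support prior. The sender knows the types and commits to an *experiment*. It assigns to each state a finitely supported distribution of *signals* $s=(s_i)_i$, with one message per receiver.

**Information spillovers.** The receivers are located in an undirected network that is independent of the state and the signal. Let $N_i$ consist of $i$ and his neighbors. Receiver $i$ observes $N_i$ and $(s_j)_{j\in N_i}$. These data determine his posterior, whatever else he knows about the network. Fix a degree scale $d_n$ with $d_n\to\infty$ and $d_n/n\to0$.

**Definition 1 (Profile).** A *profile* is a symmetric nonnegative $m\times m$ matrix $B=(b_{tl})$ with positive diagonal. The *block network* $G_n(B)$ links each pair of receivers, of types $t$ and $l$, independently with probability $1-e^{-b_{tl}d_n/n}$. A sequence of possibly random networks *has profile $B$* if
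$$
\frac1{nd_n}\,\mathbb E\sum_{t,l}\sum_{i\in N^t}\Big|\,|N_i\cap N^l|-\mu_lb_{tl}d_n\Big|\longrightarrow0 .
$$

Block networks have profile $B$, since $|N_i\cap N^l|$ has mean $\mu_lb_{tl}d_n+o(d_n)$ and variance $O(d_n)$. A profile $B'\ne B$ is an *extension* of $B$ if $B'\ge B$ entrywise. In that case $G_n(B')$ is obtained from $G_n(B)$ by adding independent links.

**Preferences.** Each type chooses from a finite action set by a fixed rule applied to his posterior, such as a best reply with fixed tie-breaking. Let $z_t$ be the distribution of actions within type $t$. A *problem* is of one of two kinds.

- In a *continuous problem*, the sender's payoff $v(\omega,z)$ is continuous in $z=(z_t)_t$.
- In a *critical-mass problem*, the states are $X$ and $Y$, and $X$ has prior $\lambda$. Type $t$ chooses $x$ if his posterior on $X$ is at least a threshold $\tau_t\in(0,1)$, and chooses $y$ otherwise. The sender gets $1$ if at least $k_n$ receivers choose $x$ and $0$ otherwise, where $k_n/n\to\kappa\in(0,1)$.

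In a critical-mass problem, $z_t$ denotes the share of type $t$ choosing $x$, and $Z=\sum_t\mu_tz_t$. We write $\mathbb E_X,\mathbb E_Y,\mathbb P_X,\mathbb P_Y$ for expectations and probabilities given the state. Type $t$ chooses $x$ exactly when the messages he sees are at most $\theta_t$ times as likely in $Y$ as in $X$, where
$$
\theta_t=\frac{\lambda(1-\tau_t)}{(1-\lambda)\tau_t}.
$$

The *voting problem* is the critical-mass problem with all $\tau_t=1/2$ and $\lambda<\kappa/(1+\kappa)$. For $\kappa\ge 1/2$, it is the problem studied by KTZ. Its public and private values are $V^p=2\lambda$ and $V^*=\lambda(1+\kappa)/\kappa$.

## 3 Basic Results

We first define the cone that describes whom the sender can reach.

**Definition 2 (Exposure cone).** Type $u$ *dominates* type $t$, written $t\preceq u$, if $b_{tl}\le b_{ul}$ for all $l$. A function $a$ on types is *monotone* if $t\preceq u$ implies $a(t)\le a(u)$. The *exposure cone* $C(B)$ consists of the vectors $\varphi\in\mathbb R^m_+$ of the form
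$$
\varphi_t=\sum_l b_{tl}\,a_l(t),\qquad a_1,\dots,a_m\text{ nonnegative and monotone}.
$$

To interpret the cone, suppose the sender plants a message with a few receivers of type $l$. Type $t$ misses it with probability about $e^{-wb_{tl}}$, where $w$ measures the amount of planting. Encryption lets her restrict the audience to any set of types that is closed upward under $\preceq$. The cone collects the sums of such exposures.

This suggests a model with no network. A *channel system* is a finite set $J$ of channels, each with an *exposure* $\varphi^j\in\mathbb R^m_+$. A type-$t$ receiver observes channel $j$ with probability $1-e^{-\varphi^j_t}$, independently across channels and of everything else. Let $P_t$ be the law of the set $S$ that he observes, and $E_t$ the corresponding expectation.

A *channel experiment* draws, given the state, a finitely supported signal $s$. The signal consists of a public message and one message per channel. Let $z_t(s)$ be the distribution of type $t$'s action given $s$, when $S\sim P_t$. The payoff is $\mathbb E\,v(\omega,z(s))$ in a continuous problem. In a critical-mass problem it is the probability of *winning*, that is, of $Z(s)\ge\kappa$.

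A channel experiment is *admissible* for $B$ if all exposures lie in $C(B)$. It is *basic* if each exposure has the form $(w\,b_{tl})_t$ for some *class* $l$ and *weight* $w>0$. Define $V(B)$ as the supremum of the payoffs of admissible experiments. We write $V_\kappa(B)$ when the quota needs to be displayed.

**Lemma 1 (Emulation).** *For every admissible experiment and $\delta>0$, there is a basic experiment, coupled with it through the same state, whose action shares always differ from the original ones by at most $\delta$.*

**Lemma 2 (Continuity).** *In a critical-mass problem, $V_\kappa(B)$ is continuous in $\kappa\in(0,1)$.*

Together, the lemmas show that in every problem $V(B)$ is also the supremum over basic experiments. The next result connects this number to networks.

**Proposition 1 (Limit value).** *Fix a problem and a profile $B$.*

1. *The sender's optimal expected payoff on $G_n(B)$ converges to $V(B)$.*
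2. *For every $\delta>0$, there is one sequence of experiments whose payoff has limit inferior at least $V(B)-\delta$ along every sequence of networks with profile $B$.*

Thus $V(B)$ is the best guarantee available from the profile alone, even if the network may be highly clustered. It does not depend on $d_n$, and $V(cB)=V(B)$ for $c>0$. Density as such is irrelevant.

**Remark 1.** Suppose $d_n/\log n\to\infty$. A given neighborhood in $G_n(B)$ contains another given one with probability $e^{-\Omega(d_n)}$, so with high probability there is no such pair. By Babichenko et al. (2021, Corollary 10), a sender who saw the links could then replicate private persuasion, for every $B$. The differences studied below arise because she does not see them.

We will also use a general form of the scheme in the example.

**Lemma 3 (Bad news).** *In a critical-mass problem, let $\varphi$ be a finitely supported random element of $C(B)$, and let $\sigma\in(0,1]$. Suppose that $\sum_t\mu_te^{-\varphi_t}\ge\kappa$ always, and that $\sigma\,\mathbb E e^{-\varphi_t}\le\theta_t$ for all $t$. Then $V(B)\ge\lambda+(1-\lambda)\sigma$.*

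In the voting problem, $V^p\le V(B)\le V^*$. The public message gives the first inequality. The second follows from $\kappa\,\mathbb P_Y(\text{win})\le\mathbb E_YZ\le\lambda/(1-\lambda)$; see Lemma 4 in Appendix A.

## 4 Gains and Losses from Network Extensions

Our main result compares any two profiles on the same population.

**Theorem 1 (Comparison).** *For profiles $B$ and $B'$, the following are equivalent.*

1. *$V(B')\ge V(B)$ in every continuous problem and every critical-mass problem.*
2. *$V(B')\ge V(B)$ in every critical-mass problem with $\kappa\ge1/2$, where thresholds may depend on types.*
3. *Every column of $B$ belongs to $C(B')$.*

Condition 3 is a system of linear constraints. An extension $B'$ of $B$ therefore strictly hurts the sender in some problem exactly when a column of $B$ lies outside $C(B')$. It strictly helps her in some problem exactly when a column of $B'$ lies outside $C(B)$.

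Sufficiency follows from emulation. Necessity is harder, because it must exclude every way of encoding information across many messages. Given a column $\varphi$ of $B$, we construct a problem that can be won with certainty under $B$. To match this under $B'$, the sender must, on average in state $Y$, make a share of about $\varepsilon\varphi_t$ of each type $t$ choose $y$. This rare event has entropy about $\varphi_t\,\varepsilon\log(1/\varepsilon)$.

We split the entropy according to the class of channels that generates it. Each part, divided by the corresponding link intensity, is monotone up to an error of order $\varepsilon$. As $\varepsilon\to0$, the normalized parts become the functions $a_l$ of Definition 2.

### 4.1 Extensions That Help and Extensions That Hurt

Let $\mathbf 1$ be the matrix of ones. Passing from $B$ to $B+c\mathbf 1$ superimposes an independent Erdős–Rényi network.

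**Corollary 1 (Uniform links).** *In every problem, $V(B+c\mathbf 1)$ is nondecreasing in $c\ge0$. In the voting problem, it tends to $V^*$ as $c\to\infty$.*

Now let $D=\operatorname{diag}(\mu)$. The expected number of common neighbors of two receivers of types $t$ and $l$ in $G_n(B)$ is asymptotically proportional to $(BDB)_{tl}$.

**Corollary 2 (Common neighbors).** *In every problem, $V(B+cBDB)\le V(B)$ for all $c\ge0$.*

The inequality can be strict. With two equal groups and $c=2$, the profile $\left(\begin{smallmatrix}3&2\\2&9\end{smallmatrix}\right)$ becomes $\left(\begin{smallmatrix}16&26\\26&94\end{smallmatrix}\right)$. By Theorem 2 below, the first attains $V^*$ in the voting problem and the second does not.

A *sociability profile* has $b_{tl}=\nu_t\nu_l$ with $0<\nu_1<\dots<\nu_m$. Degrees are then proportional to $\nu_t$.

**Corollary 3 (Sociability).** *Let $B$ and $B'$ be the sociability profiles of $\nu$ and $\nu'$. Then $V(B')\ge V(B)$ in every problem if and only if $\nu'_t/\nu_t$ is nonincreasing in $t$.*

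Among such profiles, the sender's ranking is a ranking by inequality of degrees. The effect of inequality can be large.

**Proposition 2 (Hierarchy).** *In the voting problem, every sociability profile satisfies*
$$
V(B)\le V^p\Big(1+\frac{\Gamma}{4\kappa^2}\Big),\qquad \Gamma=\sum_{t,u}\mu_t\mu_u\sqrt{\frac{\min\{\nu_t,\nu_u\}}{\max\{\nu_t,\nu_u\}}}.
$$

For $\mu_t=1/m$ and $\nu_t=4^t$, we have $\Gamma\le3/m$. With many such types, $V(B)$ is arbitrarily close to the public value. By Corollary 1, uniformly random links then raise it monotonically toward the private value.

### 4.2 Profiles with No Beneficial Extension

Join two types whenever one dominates the other, and consider the connected *components* of the resulting graph. A component is *divisible* if some column of $B$ is constant and positive on it, and *rigid* otherwise. Every one-type component is divisible.

Let $Q(B)$ be the set of $q\in[0,1]^m$ such that:

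- $q$ is constant on each component;
- $q$ equals $0$ or $1$ on each rigid component;
- $\sum_t\mu_tq_t=\kappa$.

**Theorem 2 (Private value).** *In the voting problem, $V(B)=V^*$ if and only if $(\kappa,\dots,\kappa)$ lies in the convex hull of $Q(B)$.*

To attain $V^*$, the sender must win with no votes to spare in state $Y$ and must use every type equally often. A divisible component can supply any share of its votes, whereas a rigid one must vote as a bloc.

Two special cases parallel the obstructions in Theorems 1 and 2 of KTZ. The private value is lost if a rigid component has mass above $\kappa$. It is also lost if all components are rigid and no union of them has mass $\kappa$.

In the other direction, suppose $b_{tt}>b_{ut}$ for all $u\ne t$. Then no type is dominated by another, so $V(B)=V^*$. Any profile can be brought to this form by raising its diagonal, which proves the following.

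**Corollary 4 (Homophily).** *In the voting problem, a profile has no strictly beneficial extension if and only if it satisfies the condition of Theorem 2. Every other profile can be extended to one with value $V^*$ by adding links only within types.*

KTZ ask for natural conditions under which a known network has no beneficial extension. Corollary 4 settles the corresponding question for profiles.

## 5 Conclusion

A sender does not need to know the links to profit from communication among receivers. In large networks with growing degrees, her ranking of networks across problems is determined by the exposure cone. Uniform mixing and strong homophily work in her favor, while nested and unequal access to others constrains her.

We do not obtain a closed form for $V(B)$ in general. Our proofs use growing degrees, so the comparison of networks with bounded degrees remains open, as does the question of KTZ for known networks.

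## Appendix A: Additional Results

In a basic system with $t\preceq u$, we couple the observed sets by $S_u=S_t\cup S^+$. Here $S^+$ is independent of $S_t$ and has the differences of the exposures as its exposures. Both sets are independent of the state and the signal. We write $\Pr$ for probability under this coupling.

### A.1 Obedience

In a critical-mass problem, let $f_t(S)$ indicate that type $t$ chooses $y$ after observing the set $S$. This function depends on the signal, and $E_tf_t=1-z_t$.

**Lemma 4.** *(a) Every channel experiment satisfies $\mathbb E_Yz_t\le\theta_t\,\mathbb E_Xz_t$. (b) If the experiment is basic and $t\preceq u$, then*
$$
\mathbb E_Y\Pr\big(f_t(S_t)=1,\ f_u(S_u)=0\big)\le\theta_u\,\mathbb E_X(1-z_t).
$$

*Proof.* For (a), fix $S$, sum the likelihood inequality over the messages at which type $t$ chooses $x$, and average over $S$.

For (b), fix $S_t\subseteq S_u$. The event in question is determined by the public message and the messages on $S_u$. Type $u$ chooses $x$ on it, so it is at most $\theta_u$ times as likely in $Y$ as in $X$. It is also contained in $\{f_t(S_t)=1\}$. Average over the sets. ∎

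### A.2 Entropy Inequalities

The next lemma is a form of Han's (1978) inequality. For its variance version, see Dembo, Kagan, and Shepp (2001).

**Lemma 5 (Thinning).** *Let $\psi(x)$ be $x\log x$ or $x^2$, and put $\operatorname{Ent}(G)=E\psi(G)-\psi(EG)$ for $G\ge0$. Let $S'=S\cup S^+$ be coupled as above, with the exposures of $S$ equal to $\rho\in[0,1]$ times those of $S'$. Then*
$$
\operatorname{Ent}\big(E[G(S')\mid S]\big)\le\rho\operatorname{Ent}\big(G(S')\big).
$$

*Proof.* The functional $\operatorname{Ent}$ is convex in $G$; for $x\log x$ this is the log-sum inequality. By continuity, assume $\rho$ is rational with denominator $M$. Write $S'$ as the union of i.i.d. sets $W_1,\dots,W_M$, of which the first $\rho M$ form $S$.

Put $G_r=E[G\mid W_1,\dots,W_r]$ and $e(r)=\operatorname{Ent}(G_r)$. The increment $e(r+1)-e(r)$ is the expected entropy of $G_{r+1}$ in the variable $W_{r+1}$. By convexity, first averaging $G_{r+1}$ over $W_1$ can only lower this quantity. By symmetry, the result is $e(r)-e(r-1)$. Hence $e$ is convex with $e(0)=0$, and $e(\rho M)\le\rho\,e(M)$. Finally, $G_{\rho M}=E[G\mid S]$. ∎

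From now on, $\psi(x)=x\log x$ with $\psi(0)=0$. Fix a basic system, and let $S^l$ be the set of observed channels of class $l$. For $f:2^J\to[0,1]$, define
$$
f^l=E_t[f\mid S^1,\dots,S^l],\qquad H_{tl}(f)=E_t\psi(f^l)-E_t\psi(f^{l-1}).
$$
Jensen's inequality gives $H_{tl}\ge0$, and $H_{tl}=0$ if $b_{tl}=0$. Telescoping gives
$$
\sum_lH_{tl}(f)\le-\psi(E_tf),\quad\text{with equality if $f$ is an indicator.}\tag{1}
$$

**Lemma 6.** *Let $t\preceq u$, and let $f,f'$ be indicators. Put*
$$
\eta=\Pr\big(f(S_t)=1,\ f'(S_u)=0\big),\qquad \eta'=\Pr\big(f(S_t)\ne f'(S_u)\big).
$$

*(a) If $b_{ul}>0$, then*
$$
H_{tl}(f)\le\frac{b_{tl}}{b_{ul}}H_{ul}(f')+(E_tf+E_uf')\log2-\psi(\eta).
$$

*(b) We have $|H_{tl}(f)-H_{ul}(f')|\le2\sqrt{\eta'}$. If $b_{ul}>0$, then $(1-b_{tl}/b_{ul})H_{tl}(f)\le4\sqrt{\eta'}$.*

*Proof.* Let $h(S_t)=E[f'(S_u)\mid S_t]$. We first show that, if $b_{ul}>0$,
$$
H_{tl}(h)\le\frac{b_{tl}}{b_{ul}}H_{ul}(f').\tag{2}
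$$
Let $F=E_u[f'\mid S_u^1,\dots,S_u^l]$. Then $H_{ul}(f')$ is the expected entropy of $F$ in the variable $S_u^l$. The function $h^l$ is obtained from $F$ in two steps. First, average over $S_u^l$ given $S_t^l$. By Lemma 5, the entropy in class $l$ is then at most $b_{tl}/b_{ul}$ times what it was. Second, average over $S_u^1,\dots,S_u^{l-1}$ given $S_t^1,\dots,S_t^{l-1}$. By convexity, this cannot increase the expected entropy in class $l$. This proves (2).

(a) For $\alpha,\beta\ge0$ we have $0\le\psi(\alpha+\beta)-\psi(\alpha)-\psi(\beta)\le(\alpha+\beta)\log2$. Applying this to both terms of $H_{tl}$ gives, for $f_1,f_2\ge0$ with $f_1+f_2\le 1$,
$$
|H_{tl}(f_1+f_2)-H_{tl}(f_1)-H_{tl}(f_2)|\le E_t(f_1+f_2)\log2 .
$$
Use this for $f=fh+f(1-h)$ and for $h=fh+(1-f)h$. Since $H_{tl}\ge0$, we obtain
$$
H_{tl}(f)\le H_{tl}(h)+H_{tl}(f(1-h))+(E_tf+E_th)\log2 .
$$
Now $E_th=E_uf'$ and $E_t[f(1-h)]=\eta$. Apply (1) and (2).

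(b) Since $\int_0^1\psi'(x)^2dx=1$, Cauchy–Schwarz gives $|\psi(\alpha)-\psi(\beta)|\le|\alpha-\beta|^{1/2}$ on $[0,1]$.

Condition $f(S_t)$ and $f'(S_u)$ on the first $l$ classes of both sets. By independence across classes, this yields $f^l$ and $F$, which are therefore within $\eta'$ in $L^1$. The same holds with $l-1$ in place of $l$. Jensen's inequality now gives the first claim.

Likewise, $E_t|f-h|\le\eta'$ gives $|H_{tl}(f)-H_{tl}(h)|\le2\sqrt{\eta'}$. Combine these two bounds with (2) for the second claim. ∎

## Appendix B: Proofs

**Proof of Lemma 1.** Fix $\varphi\in C(B)$. Decomposing each $a_l$ into level sets gives
$$
\varphi_t=\sum_{(l,U)}w_{lU}\,b_{tl}\,\mathbb 1[t\in U],
$$
a finite sum in which $w_{lU}>0$ and each $U$ is closed upward under $\preceq$. Form a *block* of basic channels. It has $R$ *test* channels of weight $1$ in each class. For each pair $(l,U)$, it also has one *key* channel of class $l$ and weight $w_{lU}$.

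Choose $\eta>0$ smaller than every positive difference between two of the numbers $1-e^{-b_{tl}}$. An observed set *passes for $U$* if, for some $u\in U$, it contains at least $(1-e^{-b_{ul}}-\eta)R$ test channels of every class $l$.

Let $R\to\infty$ and apply the law of large numbers. A type $t\in U$ passes with probability tending to $1$, by taking $u=t$. If $t\notin U$, then for each $u\in U$ some $l$ has $b_{tl}<b_{ul}$, so the probability tends to $0$.

Let $\mathcal A$ consist of the subsets of the block that, for some $(l,U)$, pass for $U$ and contain the key channel of $(l,U)$. This family is closed under supersets and excludes the empty set. Moreover, $P_t(\mathcal A)\to1-e^{-\varphi_t}$.

Now keep the public message, and replace each channel $j$ of the admissible experiment by its own block, with family $\mathcal A_j$. Distribute its message by the secret-sharing scheme of Ito, Saito, and Nishizeki (1987), as follows. Regard $s_j$ as an element of a finite cyclic group. For each $A\in\mathcal A_j$, give the channels in $A$ group elements that are uniformly random subject to summing to $s_j$. Do this independently across $A$ and $j$.

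A receiver whose set in block $j$ belongs to $\mathcal A_j$ recovers $s_j$, and the block tells him nothing further about the state or the other messages. Any other receiver misses a share of every $A$ and sees only independent uniform elements. His posterior is thus exactly the original posterior given the public message and the recovered messages.

Recoveries are independent across $j$. Hence the law of the recovered set converges to the original $P_t$ as $R\to\infty$. The action shares converge uniformly in $s$. ∎

**Proof of Lemma 2.** Fix $\gamma\in(0,1)$ and an integer $R\ge2/(\gamma\min_t\theta_t)$. Given an admissible experiment, add $R$ channels with exposure $(\sum_lb_{tl}/R)_t$. Modify the experiment as follows.

- In either state, with probability $1-\gamma$, announce "go", send the old signal, and mark one new channel chosen uniformly.
- Otherwise, in state $Y$, announce "stop".
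- Otherwise, in state $X$, announce "go", draw the old signal from its *state-$Y$* distribution, and mark each new channel independently with probability $1/2$.

After "go", the first branch leaves likelihood ratios unchanged, and the last only adds probability in state $X$. A receiver who chose $x$ before therefore still does.

Consider a receiver who observes exactly one new channel and finds it marked. If his old messages have probability $p$ in state $Y$, what he now sees has probability at most $p/R$ in $Y$ and at least $\gamma p/2$ in $X$. He chooses $x$.

In the first branch, this event is independent of the old channels observed. Its probability is at least some $\xi>0$ that does not depend on the experiment or on $\kappa$. The total share therefore rises from $Z$ to at least $Z+(1-Z)\xi$. It follows that
$$
V_{\kappa+(1-\kappa)\xi}(B)\ge(1-\gamma)V_\kappa(B)\quad\text{for all }\kappa .
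$$
Since $V_\kappa(B)$ is nonincreasing in $\kappa$ and $\gamma$ is arbitrary, it is continuous. ∎

**Proof of Proposition 1.** We use an elementary fact twice. Suppose two indicators are independent given some data, and the data take one fixed value with probability $1-p$. Then the covariance of the indicators is at most $p$, because each conditional mean has variance at most $p$.

*Upper bound.* Take any experiment on $G_n(B)$. Regard each receiver in $N^l$ as a basic channel of class $l$ and weight $d_n/n$ that carries his message. Posteriors are the same function of the observed set and messages in both models.

Put $p_t=1-e^{-b_{tt}d_n/n}$. For $i\in N^t$, the law of $N_i$ is $P_t$ conditioned on $i\in S$. For a uniformly random $i\in N^t$, this law therefore has density
$$
\frac{|S\cap N^t|}{|N^t|\,p_t}
$$
with respect to $P_t$. The density has mean $1$ and variance at most $1/(|N^t|p_t)$, which tends to $0$. Given $s$, the expected action shares on the network are thus within $o(1)$ of $z(s)$.

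Given $s$, the actions of two receivers of type $t$ are independent conditional on whether they are linked. Each action share therefore has variance at most $1/|N^t|+p_t$, which also tends to $0$.

These bounds are uniform over experiments and signals. The payoff is at most $V(B)+o(1)$ in a continuous problem. In a critical-mass problem, it is at most $V_{\kappa-\eta}(B)+o(1)$ for every $\eta>0$, and Lemma 2 applies.

*Lower bound.* Fix a basic experiment with payoff within $\delta$ of $V(B)$. In a critical-mass problem, use Lemma 2 to choose one that achieves this at a quota slightly above $\kappa$. Let $J_l$ be its channels of class $l$, with weights $w_j$.

Send the public message to everyone. Independently appoint each receiver in $N^l$ to at most one channel, choosing $j\in J_l$ with probability $w_j/(\mu_ld_n)$. An appointee also receives $(j,s_j)$. Appointments are independent of the state and of $s$. Receiver $i$ therefore has the channel posterior for the set $I_i$ of channels represented in $N_i$.

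Given the network, the probability that $I_i$ avoids a set $A\subseteq J$ is
$$
\prod_l\Big(1-\frac{\sum_{j\in A\cap J_l}w_j}{\mu_ld_n}\Big)^{|N_i\cap N^l|}.
$$
For a uniformly random $i\in N^t$, the profile assumption makes this converge in probability to $P_t(S\cap A=\emptyset)$. By inclusion–exclusion, the conditional expected share of type $t$ with $I_i=I$ converges in probability to $P_t(I)$, for every $I\subseteq J$.

The sets $I_i$ and $I_{i'}$ are independent given the appointments in $N_i\cap N_{i'}$. Someone in this intersection is appointed with probability $O(|N_i\cap N_{i'}|/d_n)$. The conditional variance of the share is therefore at most a constant times
$$
\frac1{n^2d_n}\sum_{i,i'}|N_i\cap N_{i'}|=\frac1{n^2d_n}\sum_j|N_j|^2 .
$$
For $L=\max_t\sum_l\mu_lb_{tl}$, we have $|N_j|^2\le Ld_n|N_j|+n(|N_j|-Ld_n)^+$. The profile assumption then gives
$$
\mathbb E\sum_j|N_j|^2=O(nd_n^2)+o(n^2d_n)=o(n^2d_n).
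$$
The action shares thus converge in probability to $z(s)$, which proves part 2. Block networks have profile $B$, so part 1 follows as well. ∎

**Proof of Lemma 3.** Fix $\sigma'\in(0,\sigma)$ and $\delta\in(0,\kappa)$. For each value of $\varphi$, create $R$ channels with that exposure. In state $X$, announce "go" and mark nothing. In state $Y$, announce "stop" with probability $1-\sigma'$. Otherwise announce "go", draw $\varphi$, and mark one of its channels uniformly.

For a receiver who sees "go" and no mark, the likelihood ratio of $Y$ to $X$ is $\sigma'$ times the average, over $\varphi$, of the fraction of its channels that he misses. As $R\to\infty$, this converges in probability to $\sigma'\,\mathbb Ee^{-\varphi_t}<\theta_t$.

For large $R$, we thus have $z_t\ge1-\delta$ in state $X$, and $z_t\ge e^{-\varphi_t}-\delta$ after "go" in state $Y$. Hence $V_{\kappa-\delta}(B)\ge\lambda+(1-\lambda)\sigma'$. Let $\delta\to0$ and $\sigma'\to\sigma$, using Lemma 2. ∎

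**Proof of Theorem 1.** Under condition 3, every basic experiment for $B$ is admissible for $B'$, so condition 1 holds. Condition 1 implies condition 2.

Assume condition 2, and let $\varphi$ be a column of $B$. In the rest of the proof, $\preceq$ and $H_{tl}$ refer to $B'$. Constants in $O(\cdot)$ depend only on $B$, $B'$, and $\mu$.

*A test problem.* Fix any prior and a small $\varepsilon>0$. Choose the thresholds and the quota so that
$$
\theta_t=e^{-\varepsilon\varphi_t},\qquad\kappa=\sum_t\mu_t\theta_t\in[1/2,1).
$$
Lemma 3, with exposure $\varepsilon\varphi$ and $\sigma=1$, gives $V(B)=1$. Hence there is a sequence of basic experiments for $B'$ whose winning probability tends to $1$.

Along this sequence, $\liminf\mathbb E_YZ\ge\kappa$. Lemma 4(a) gives $\mathbb E_Yz_t\le\theta_t\mathbb E_Xz_t\le\theta_t$. Consequently,
$$
\mathbb E_Yz_t\to\theta_t,\qquad\mathbb E_Xz_t\to1\qquad\text{for all }t .
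$$
By Lemma 4(b), for $t\preceq u$ the quantity $\eta(s)=\Pr(f_t(S_t)=1,f_u(S_u)=0)$ satisfies $\mathbb E_Y\eta\to0$. By concavity of $-\psi$, also $\mathbb E_Y[-\psi(\eta)]\to0$.

*Splitting the entropy.* By (1), the numbers $\mathbb E_Y[\mathbb 1_{\rm win}H_{tl}(f_t)]$ are bounded. Pass to a subsequence along which they converge, with limits $A_{tl}\ge0$. Multiply the inequality of Lemma 6(a) by $\mathbb 1_{\rm win}$ and take expectations. Since $1-\theta_t=O(\varepsilon)$ for every type, we obtain
$$
\frac{A_{tl}}{b'_{tl}}\le\frac{A_{ul}}{b'_{ul}}+O(\varepsilon)\qquad\text{if }t\preceq u\text{ and }b'_{tl}>0.\tag{3}
$$

At a winning signal, $p=1-z_t$ satisfies $p\le(1-\kappa)/\mu_t=O(\varepsilon)$. Therefore
$$
-\psi(p)=p\log(1/\varepsilon)-\varepsilon\,\psi(p/\varepsilon)=p\log(1/\varepsilon)+O(\varepsilon).
$$
Moreover, $\mathbb E_Y[\mathbb 1_{\rm win}(1-z_t)]\to1-\theta_t=\varepsilon\varphi_t+O(\varepsilon^2)$. The equality case of (1) now gives
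$$
\sum_lA_{tl}=\varphi_t\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).\tag{4}
$$

*Passing to the limit.* If $b'_{tl}>0$, define
$$
a_l^\varepsilon(t)=\frac{A_{tl}}{b'_{tl}\,\varepsilon\log(1/\varepsilon)}.
$$
If $b'_{tl}=0$, then $A_{tl}=0$, and we put $a_l^\varepsilon(t)=0$. By (4), these nonnegative numbers stay bounded as $\varepsilon\to0$. Let $(a_l(t))$ be a limit point. By (3), each $a_l$ is monotone. By (4), $\varphi_t=\sum_lb'_{tl}a_l(t)$. Thus $\varphi\in C(B')$. ∎

**Proof of Corollary 1.** Let $0\le c<c'$. Adding a constant to all entries does not change $\preceq$. Column $l$ of $B+c\mathbf 1$ equals column $l$ of $B+c'\mathbf 1$ multiplied by the monotone function
$$
t\mapsto\frac{b_{tl}+c}{b_{tl}+c'}.
$$
Theorem 1 gives the first claim.

For the second, let
$$
\varphi_t=\frac{b_{t1}+c}{\max_ub_{u1}+c}\,\log(1/\kappa).
$$
Then $\varphi\in C(B+c\mathbf 1)$, $e^{-\varphi_t}\ge\kappa$, and $e^{-\varphi_t}\to\kappa$ as $c\to\infty$. Lemma 3 gives $V(B+c\mathbf 1)\ge\lambda+\lambda/\max_te^{-\varphi_t}$, which tends to $V^*$. ∎

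**Proof of Corollary 2.** The columns of $B(I+cDB)$ are nonnegative combinations of the columns of $B$, so they lie in $C(B)$. Apply Theorem 1. ∎

**Proof of Corollary 3.** The cone $C(B')$ consists of the $\varphi\ge0$ for which $\varphi_t/\nu'_t$ is nondecreasing in $t$. Every column of $B$ is a positive multiple of $\nu$. Apply Theorem 1. ∎

**Proof of Proposition 2.** Take a basic experiment. All exposures are proportional to $\nu$, so we can couple $S_1\subseteq\dots\subseteq S_m$ using independent increments. Let $W=\sum_t\mu_t(1-f_t(S_t))$.

Given $s$, the mean of $W$ is $Z(s)$. For $t\le u$, Cauchy–Schwarz and the variance case of Lemma 5 give
$$
\operatorname{Cov}\big(f_t(S_t),f_u(S_u)\big)=\operatorname{Cov}\big(f_t(S_t),E[f_u(S_u)\mid S_t]\big)\le\tfrac14\sqrt{\nu_t/\nu_u}.
$$
Thus $\operatorname{Var}W\le\Gamma/4$. At a winning signal, the second-moment inequality gives
$$
\Pr(W>0)\ge\frac{\kappa^2}{\kappa^2+\Gamma/4}.
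$$
The posteriors along $S_1\subseteq\dots\subseteq S_m$ form a martingale with mean $\lambda$. The event $W>0$ requires one of them to reach $1/2$. By Doob's maximal inequality, its unconditional probability is at most $2\lambda$. Combining the two bounds proves the claim. ∎

**Proof of Theorem 2.** Write $\theta=\lambda/(1-\lambda)$, so that $\theta<\kappa$ and $V^*=\lambda+(1-\lambda)\theta/\kappa$.

*Sufficiency.* Let $q$ be a finitely supported random element of $Q(B)$ with $\mathbb Eq_t=\kappa$ for all $t$. Fix $\delta>0$. The indicator of any component is monotone. For each realization of $q$, define $\varphi$ on each component $K$ as follows.

- If $q=1$ on $K$, put $\varphi=0$ there.
- If $0<q<1$ on $K$, then $K$ is divisible, and we put $\varphi=\log(1/q)$ there. On $K$, this is a multiple of a column of $B$.
- If $q=0$ on $K$, put $\varphi_t=M\sum_lb_{tl}$ there, with $M$ large.

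Then $\varphi\in C(B)$ and $q_t\le e^{-\varphi_t}\le q_t+\delta$. Lemma 3 with $\sigma=\theta/(\kappa+\delta)$ gives $V(B)\ge\lambda+\lambda/(\kappa+\delta)$. Let $\delta\to0$.

*Necessity.* Take basic experiments whose payoffs tend to $V^*$. By Lemma 4(a),
$$
\kappa\,\mathbb P_Y(\text{win})\le\mathbb E_YZ\le\theta\,\mathbb E_XZ\le\theta .
$$
The payoff can tend to $V^*$ only if all these inequalities become tight. Since $\mathbb E_Yz_t\le\theta$ for each $t$, and $Z\ge\kappa\mathbb 1_{\rm win}$, we get
$$
\mathbb P_Y(\text{win})\to\frac\theta\kappa,\qquad\mathbb E_Xz_t\to1,\qquad\mathbb E_Yz_t\to\theta,\qquad\mathbb E_Y|Z-\kappa\mathbb 1_{\rm win}|\to0.\tag{5}
$$

Let $t\preceq u$. By Lemma 4(b), $\mathbb E_Y\Pr(f_t(S_t)>f_u(S_u))\to0$. Since $\mathbb E_Y(z_t-z_u)\to0$, the reverse event also has vanishing probability. Hence
$$
\mathbb E_Y\Pr\big(f_t(S_t)\ne f_u(S_u)\big)\to0.\tag{6}
$$
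In particular, $\mathbb E_Y|z_t-z_u|\to0$ whenever $t$ and $u$ lie in the same component.

Let $K$ be rigid, and fix $l$. If column $l$ vanishes on $K$, then $H_{tl}=0$ for all $t\in K$. Otherwise the column is not constant on $K$, so $K$ contains types $t\preceq u$ with $b_{tl}<b_{ul}$. By (6) and the second part of Lemma 6(b), $\mathbb E_YH_{tl}(f_t)\to0$ for this $t$. The first part of Lemma 6(b) extends the conclusion, along comparable pairs, to every type in $K$.

Summing over $l$ and using (1), we find $\mathbb E_Y[-\psi(1-z_t)]\to0$ for all $t\in K$. Thus, in state $Y$, the distance from $z_t$ to $\{0,1\}$ tends to $0$ in probability.

Finally, take a weak limit point of the laws of $z$ conditional on state $Y$ and on winning. By (5) and the last two paragraphs, it is supported on the compact set $Q(B)$. By (5), $\mathbb E_Y[z_t\mathbb 1_{\rm win}]\to\theta$, so each coordinate has mean $\theta/(\theta/\kappa)=\kappa$. Hence $(\kappa,\dots,\kappa)$ lies in the convex hull of $Q(B)$. ∎
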